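\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\cK}{\mathcal K}
\newcommand{\W}{\mathcal W_2}
\newcommand{\SL}{\mathrm{SL}_d}
\newcommand{\sll}{\mathfrak{sl}_d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1}}

\title{Optimality Without Loss of Stability:\\ Generic Optimal Transport Filters on $\mathbb T^d$, $d\ge2$,\\ Are Chaotic and Mix Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
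\maketitle

\begin{abstract}
For linear Gaussian models, the control law selected by optimal transportation gives an ensemble Kalman filter that never corrects a wrongly shaped ensemble. This paper shows that typical nonlinear models behave in the opposite way. The signal is a diffusion with constant nondegenerate noise on a torus of dimension at least two, and a scalar observation suffices. The control law is computed from the filter equation, possibly with a wrong prior, and no noise is injected into the particles. For an open and dense set of smooth drifts and observation functions, every initial particle distribution with a square-integrable density converges to the posterior in Wasserstein distance, exponentially fast and almost surely. The particles do not contract: their flow has a positive Lyapunov exponent. Stability comes from mixing, which the observations generate through the holonomy of optimal transport.
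\end{abstract}

\section{Introduction}
Consider the nonlinear system
\begin{equation}\label{model}
\ud X_t=a(X_t)\ud t+\sigma_B\ud B_t,\quad X_0\sim\pi_0,\qquad \ud Z_t=h(X_t)\ud t+\ud W_t,
\end{equation}
with state in $\T=\R^d/2\pi\mathbb Z^d$, observation in $\R^m$, and independent standard Brownian motions $B,W$. Let $\pi_t$ be the conditional density of $X_t$ given $\mathcal Z_t=\sigma(Z_s;s\le t)$. A mean-field filter steers a process $\bar X_t$ so that its conditional distribution $\bar\pi_t$ equals $\pi_t$. Many control laws achieve this, and optimal transportation selects one that uses no random input \cite{TM16}.

Taghvaei, Mehta and Georgiou \cite{TMG} studied a wrong initialization in the scalar linear case. There, the control law of the ensemble Kalman filter (EnKF) is designed for a Gaussian $\tilde\pi_t$, which obeys the Kalman--Bucy equations. Two errors arise:
\begin{enumerate}
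\item[(a)] the distribution $\tilde\pi_t$ assumed by the controller differs from the posterior $\pi_t$;
\item[(b)] the actual distribution $\bar\pi_t$ of the particles differs from $\tilde\pi_t$.
\end{enumerate}
Filter stability removes (a). They found that the EnKFs with injected noise also remove (b), and that the optimal transport EnKF does not. They closed by asking for a stable design in the nonlinear, non-Gaussian setting.

We show that, for generic models \eqref{model} with $d\ge2$, the optimal transport law is itself such a design. The paper is organized as follows.

(i) Section~\ref{s:con} constructs the process and states a bracket condition on the model. The condition holds for an open and dense set of smooth pairs $(a,h)$, for all $d\ge2$ and $m\ge1$ (Prop.~\ref{p:gen}).

(ii) Section~\ref{s:stab} contains the main result. Under the bracket condition, nearby particles separate exponentially fast, while both errors decay exponentially fast if $\bar\pi_0\in L^2$ (Theorem~\ref{t:main}).

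(iii) Section~\ref{s:par} deduces a bound, valid at all times, for $N$ independently initialized particles driven by this control law.

Stability of the mean-field EnKF with injected noise is studied in \cite{DT}, and for detectable linear systems in \cite{HPS}. Gradient control laws for the nonlinear feedback particle filter appear in \cite{YMM,TM21}. The mean-field error analysis of \cite{AHT} assumes filter stability and recomputes the map from the actual distribution at each step, so error (b) does not arise there. The geometry used here is due to Otto \cite{Otto}. Abdelgalil and Georgiou \cite{AG1,AG2} showed that optimal transport around loops of distributions rearranges particles, and studied the rearrangements that can be produced. In filtering the path is dictated by the data, and the issue is its long-time effect.

Chaos and exponential mixing are known for randomly forced fluids \cite{BBP,CR}. For i.i.d.\ volume-preserving diffeomorphisms with compactly supported law, DeWitt and Dolgopyat \cite{DD} deduce exponential mixing from the average expansion of covectors together with total ergodicity; see \cite{DDZ} for ergodicity results. We borrow the idea of working with covectors. Our maps are dependent, and we control only logarithmic moments of their derivatives, so we prove the criterion that we need. Expansion is obtained from Ledrappier's invariance principle \cite{Led} and an asymptotic coupling in the spirit of \cite{HMS,KNS}.

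\newP{Assumption I:} $d\ge2$, $m\ge1$, the functions $a$ and $h$ are $C^\infty$, and $\sigma_B$ is a constant invertible matrix.

\section{Construction of the mean-field process}\label{s:con}
For a smooth positive probability density $p$, let $\nabla^*=-p^{-1}\dv(p\,\cdot)$ and $H_p=\nabla^*\nabla$. For a smooth function $g$, define
\[
F[g](p)=(g-p(g))\,p,\qquad K[g](p)=\nabla u_g,\qquad\text{where } H_pu_g=g-p(g).
\]
Thus $F[g]=-\dv(pK[g])$. Let $\mathcal L^*$ be the Fokker--Planck operator of the signal, and put $g^p=\mathcal L^*p/p-\frac12|h|^2$. Set $(F_0,K_0)(p)=(F[g^p],K[g^p])(p)$ and $(F_j,K_j)=(F[h_j],K[h_j])$ for $1\le j\le m$. The \emph{optimal transport filter} is
\begin{subequations}\label{ot}
\begin{align}
\ud\tilde\pi_t&=F_0(\tilde\pi_t)\ud t+\textstyle\sum_jF_j(\tilde\pi_t)\circ\mathrm dZ^j_t,\label{ks}\\
\ud\bar X_t&=K_0(\tilde\pi_t)(\bar X_t)\ud t+\textstyle\sum_jK_j(\tilde\pi_t)(\bar X_t)\circ\mathrm dZ^j_t.\label{flow}
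\end{align}
\end{subequations}
Equation \eqref{ks} is the Kushner equation in Stratonovich form. Its initial density $\tilde\pi_0$ is smooth and positive, and $\bar X_0\sim\bar\pi_0$ is independent of $(X,Z)$.

\begin{proposition}\label{p:exact}
Under Assumption I, \eqref{flow} defines a flow $\varphi_t$ of smooth diffeomorphisms with $(\varphi_t)_\#\tilde\pi_0=\tilde\pi_t$. In particular, $\bar\pi_t=(\varphi_t)_\#\bar\pi_0$ equals $\pi_t$ if $\bar\pi_0=\tilde\pi_0=\pi_0$. Each $K_j(p)$ uniquely minimizes the transport cost $\int|K|^2p$ subject to $-\dv(pK)=F_j(p)$.
\end{proposition}

For a linear Gaussian model on $\R^d$, the same formulas give the deterministic EnKF of \cite{TM16}.

Regard $V_j=(F_j,K_j)$ and $V[g]=(F[g],K[g])$ as vector fields in the variable $(p,x)$, with bracket $[U,V]=DV\cdot U-DU\cdot V$. The relation $F=-\dv(pK)$ passes to brackets, because
\[
\dv(p[K,K'])=\dv\big(K\dv(pK')-K'\dv(pK)\big).
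\]
Call a bracket \emph{vertical} if it has the form $(0,\Omega)$ at every $p$. Then $\dv(p\Omega)=0$, so $\Omega$ moves particles without changing the density. For example,
\begin{equation}\label{curv}
[V[f],V[g]]=\big(0,\,-2\Pi_p(\nabla^2u_f\nabla u_g)\big),\qquad \Pi_p=I-\nabla H_p^{-1}\nabla^*.
\end{equation}
Indeed, $F[f]$ and $F[g]$ generate commuting exponential tilts, and the second component differs from $-2\nabla^2u_f\nabla u_g$ by a gradient.

Let $\pi_*$ be the unique positive density with $F_0(\pi_*)=0$. It is the principal eigenfunction of $\mathcal L^*-\frac12|h|^2$. Let $\mathfrak h$ be the span of the fields $\Omega(\pi_*)$ that come from vertical iterated brackets of $V_0,\dots,V_m$ of length at least two. It is a Lie algebra of vector fields on $\T$. Write $M^\circ\in\sll$ for the traceless part of a matrix $M$.

\newP{Assumption II:} For every $x\in\T$, $\ \{(\Omega(x),\nabla\Omega(x)^\circ):\Omega\in\mathfrak h\}=\R^d\times\sll$.

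\begin{proposition}\label{p:gen}
Fix $d\ge2$, $m\ge1$ and an invertible $\sigma_B$. The pairs $(a,h)$ that satisfy Assumption II form an open and dense set in the $C^\infty$ topology.
\end{proposition}

\begin{remark}
Here is an explicit example. Let $d=2$ and $a=0$. Let $h$ have the components $c\cos(k\cdot x)$ and $c\sin(k\cdot x)$ for $k\in\{(1,0),(0,1),(1,1)\}$, with any $c\ne0$. Then $\pi_*$ is uniform. By \eqref{curv}, $\mathfrak h$ contains $n^\perp\cos(n\cdot x)$ and $n^\perp\sin(n\cdot x)$ for $n=(1,0),(0,1),(2,1)$. The vectors $n^\perp$ span $\R^2$ and the matrices $n^\perp n^\top$ span $\mathfrak{sl}_2$, so Assumption II holds.
\end{remark}

\section{Stability of the mean-field process}\label{s:stab}

\begin{theorem}\label{t:main}
Under Assumptions I and II there is $\lambda>0$, depending only on $(a,h,\sigma_B)$, with the following properties. Let the true prior $\pi_0$ be any density, and let $\tilde\pi_0$ be any smooth positive density.
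\begin{enumerate}
\item[(i)] For every $x\in\T$ and $v\ne0$, almost surely,
\[
\liminf_{t\to\infty}\frac1t\log|\nabla\varphi_t(x)v|\ge\lambda .
\]
\item[(ii)] For every density $\bar\pi_0\in L^2$, almost surely,
\[
\limsup_{t\to\infty}\frac1t\log\W(\bar\pi_t,\pi_t)\le-\lambda .
\]
\item[(iii)] For every density $\bar\pi_0$, almost surely, $\W(\bar\pi_t,\pi_t)\to0$.
\end{enumerate}
\end{theorem}

Two comparisons with the linear theory are worth making.
\begin{enumerate}
\item[(i)] In \cite{TMG}, error (b) is bounded by coupling two copies of the process, which produces the Lipschitz constant of the flow. By part (i), that bound diverges exponentially here, although the error itself decays exponentially.
\item[(ii)] A weak metric is essential. Since $\varphi_t$ is invertible, the total variation distance between $\bar\pi_t$ and $\tilde\pi_t$ is constant. The discrepancy moves to ever finer scales.
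\end{enumerate}

The proof has two parts. Appendix~\ref{a:exp} shows that the flow stretches every vector and covector on average. If it did not, the Jacobian over one time interval would be confined to a null set determined by the past and by the later Jacobians. Assumption II rules this out, because small changes of the observations adjust the Jacobians while barely affecting the posterior. Appendix~\ref{a:mix} converts stretching into decay by constructing a Lyapunov function from the resolvent of $H_p$.

\begin{remark}
Some restriction on the model is necessary. For $d=1$, the flow maps arcs to arcs. If $\bar\pi_0$ is $\tilde\pi_0$ conditioned on an arc of mass $\frac12$, then $\bar\pi_t$ is $\tilde\pi_t$ conditioned on such an arc for all $t$, and stability fails. The same happens in every dimension if the coordinates are independent and separately observed.
\end{remark}

\section{Particle system and error analysis}\label{s:par}
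Let $X^1_0,\dots,X^N_0$ be i.i.d.\ with density $\bar\pi_0$ and independent of $(X,Z)$. Drive each of them by \eqref{flow}, and let $\pi^{(N)}_t$ be their empirical distribution.

\begin{proposition}
In the setting of Theorem~\ref{t:main}(ii), there is an almost surely finite random variable $\Xi$ such that, for all $N$ and $t$,
\[
\sup_{\|\nabla f\|_\infty\le1}\E\big[|\pi^{(N)}_t(f)-\pi_t(f)|^2\,\big|\,\mathcal Z_t\big]\le\frac{\operatorname{diam}(\T)^2}{N}+\Xi\,e^{-\lambda t}.
\]
\end{proposition}
\begin{proof}
Given $\mathcal Z_t$, the particles are i.i.d.\ with law $\bar\pi_t$. The variance is at most the first term, and the bias is at most $\W(\bar\pi_t,\pi_t)$.
\end{proof}

Thus the bias from sampling the wrong distribution disappears without noise or resampling. For the deterministic EnKF it persists even as $N\to\infty$ \cite{TMG}.

\begin{remark}
The control law is computed from \eqref{ks}, just as that of the deterministic EnKF is computed from a solution of the Kalman--Bucy equations. We make no claim about algorithms that re-estimate the gain from the particles.
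\end{remark}

\section{Conclusion}
For generic smooth models on $\T$ with $d\ge2$, optimality in the transport sense is compatible with exponential stability. The observations supply the randomness that the linear theory has to inject. Our argument gives no explicit value of $\lambda$. Its dependence on the signal-to-noise ratio, and the case of noncompact state spaces, remain open.

\appendix

\section{Pathwise estimates and proof of Proposition~\ref{p:exact}}\label{a:path}
Let $\PP^p$ be the law of $Z$ when $X_0\sim p$. Until the last step of Appendix~\ref{a:mix} we take $\tilde\pi_0=\pi_0=p$. We use three standard facts. First, $\|\PP^p-\PP^{p'}\|_{TV}\le\|p-p'\|_{L^1}$. Second, given $\mathcal Z_t$, the later increments of $Z$ have law $\PP^{\pi_t}$. Third, on a bounded interval, the density of $\PP^p$ with respect to Wiener measure is the mass of the unnormalized filter.

By Clark's transformation \cite{Clark}, the unnormalized filter started at time $s$ is $e^{(Z_t-Z_s)\cdot h}q_t$, where
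\begin{equation}\label{robust}
\partial_tq=\mathcal L_{Z_t-Z_s}q,\qquad \mathcal L_\theta=e^{-\theta\cdot h}(\mathcal L^*-\tfrac12|h|^2)e^{\theta\cdot h},\qquad q_s=\pi_s .
\end{equation}
Thus \eqref{flow} is a rough differential equation driven by the Stratonovich lift of $Z$. Its coefficients are functions of $(q_t,Z_t-Z_s,x)$, and $q$ is a Lipschitz path in every $C^k$.

We use the standard theory of such equations \cite[Ch.~10--11]{FV}, \cite{CL}, in the following form. On an interval of length at most one, the solution is a flow of diffeomorphisms, and it agrees with the Stratonovich solution. It is smooth in the initial point, in $q$, in parameters, and in smooth translations of $Z$. Each derivative is continuous in the rough path. It is bounded by the exponential of a polynomial in the H\"older rough path norm, the Lipschitz norm of $q$, and bounds on finitely many derivatives of the coefficients.

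\begin{proof}[Proof of Proposition~\ref{p:exact}]
For smooth $Z$, \eqref{ks} is the continuity equation of \eqref{flow}, so the flow transports the density. Continuity in the rough path gives the general case. Any competitor of $K_j$ differs from it by a field $\Omega$ with $\dv(p\Omega)=0$, and such a field is orthogonal to gradients in $L^2(p)$.
\end{proof}

Let $\Delta(p,p')=\operatorname{osc}\log(p/p')$ be the Hilbert metric. It satisfies $\|p-p'\|_{L^1}\le2\Delta(p,p')$. Its use for filter stability follows \cite{AZ}.

\begin{lemma}\label{l:filter}
Let $\pi_t,\pi'_t$ be filters with arbitrary priors, driven by the same path. Then $\Delta_t=\Delta(\pi_t,\pi_t')$ is nonincreasing. For $t\ge1$, let $n$ be the least number of subintervals into which $[t-1,t]$ can be cut so that $\operatorname{osc}Z\le1$ on each. Then
\[
\|\pi_t\|_{C^k}+\|1/\pi_t\|_\infty\le e^{C_kn},\qquad \Delta_t\le(1-e^{-Cn})\Delta_{t-1},\qquad \|\pi_t-\pi'_t\|_{C^k}\le e^{C_kn}\Delta_{t-1}.
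\]
Every exponential moment of $n$ under $\PP^p$ is bounded uniformly in $p$ and $t$.
\end{lemma}
\begin{proof}
On each subinterval, \eqref{robust} is uniformly parabolic with coefficients bounded in every $C^k$. Its propagator is bounded on $L^1$ and on $C^k$. It reduces the mass and the minimum of a positive function by at most a fixed factor. One subinterval has length at least $1/n$. Gaussian kernel bounds on that subinterval show that the kernel over $[t-1,t]$ is at least $e^{-Cn}$, and has $C^k$ norm at most $e^{C_kn}$ in the forward variable. These bounds and Birkhoff's contraction theorem give the inequalities.

The process $Z$ is Brownian motion plus a bounded drift. Hence the time $\varsigma$ that it takes to move a distance $\frac12$ satisfies $\E[e^{-r\varsigma}\mid\text{past}]\le\epsilon(r)$, with $\epsilon(r)\to0$ as $r\to\infty$. Therefore $\PP^p(n>j)\le e^r\epsilon(r)^j$ for every $r>0$.
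\end{proof}

Let $\cK$ be the set of densities that satisfy the first bound of Lemma~\ref{l:filter} with $n=1$, for all $k$. It is convex and compact in $C^\infty$, and it contains $\pi_*$.

\begin{lemma}\label{l:flow}
There are an integer $k_0$ and functions $L_j\ge2$ of $Z$, with $\sup_{j,p}\E^p(\log L_j)^4<\infty$, such that the following holds for all priors in $\cK$ and $t\in[j,j+1]$. The first two derivatives of $\varphi_t\circ\varphi_j^{-1}$ and of its inverse are bounded by $L_j$. The map from the prior to $\varphi_t\circ\varphi_j^{-1}$ is $L_j$-Lipschitz from $C^{k_0}$ to $C^1$.
\end{lemma}
\begin{proof}
By the Poincar\'e inequality and elliptic regularity, $K_i(p)$ and its derivatives in $(p,x)$ are bounded polynomially in $\|1/p\|_\infty$ and some $\|p\|_{C^k}$. Apply the rough path bounds on each subinterval of $[j,j+1]$. Use Lemma~\ref{l:filter} for the data at time $j\ge1$, and its proof for the intermediate times. This bounds $\log L_j$ by a polynomial in the rough path norm and in $e^{Cn}$, where $n$ counts the subintervals of $[(j-1)_+,j+1]$. Both have all moments.
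\end{proof}

\section{Uniform expansion}\label{a:exp}
Adjoin to the state $(p,x)$ the normalized Jacobian $J=(\det\nabla\varphi)^{-1/d}\nabla\varphi\in\SL$. A field $(F,K)$ lifts to $(F,K,(\nabla K)^\circ J)$, and lifting commutes with brackets.

\subsection{Steering on a short interval}
Start at $(p,x,I)$ and let $Z_t=\eps\beta_{t/\eps^2}$ on $[0,\eps^2]$. Denote the final state by $Y=(\pi,y)$. Here $y$ consists of the position and the Jacobian, read in the exponential chart $\R^d\times\sll$ at $(x,I)$.

For a finite-dimensional space $E$ of smooth Cameron--Martin paths, write $\beta=\beta^\perp+w$ for the orthogonal decomposition with $w\in E$. Under Wiener measure the two parts are independent and $w$ is standard Gaussian.

\begin{lemma}\label{l:steer}
There are a neighborhood $\mathcal U$ of $\pi_*$ in $\cK$, an integer $k_1$, a space $E$, a ball $D\subset E$, and an event $\mathcal A=\{\beta^\perp\in\mathcal B,\ w\in D\}$ of positive Wiener measure on which $\beta$ is bounded, with the following properties. They hold uniformly in small $\eps$, $p\in\mathcal U$, $x\in\T$, $\beta^\perp\in\mathcal B$, and $w$ in the doubled ball $2D$.
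\begin{enumerate}
\item[(i)] The derivatives of $Y$ in $(p,x,w)$ up to order two are bounded by a constant $C_*$, with $p$ measured in $C^{k_1}$ and $\pi$ in $C^{k_0}$.
\item[(ii)] There are linear maps $R(w):\R^d\times\sll\to E$, with $C^1$ norm in $w$ at most $C_\eps$, such that
\begin{equation}\label{response}
\partial_wY\,R(w)\eta=(0,\eta)+O(\eps|\eta|).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness, finitely many vertical brackets $V_P$ satisfy the spanning condition of Assumption II, uniformly in $x$ and in $p$ from a convex neighborhood $\mathcal U$. Here $P$ is a bracket monomial in letters $e_0,\dots,e_m$. Give $e_0$ weight two and the other letters weight one, and write $|P|$ for the total weight. Work in the tensor algebra truncated above the largest $|P|$. Each $P$ lies in the Lie ideal $\mathfrak i$ generated by $e_1,\dots,e_m$.

Let $\mathsf S_{s,t}$ be the signature (the series of iterated integrals) of the path $(r,\beta_r)$ over $[s,t]$, and let $\mathsf S=\mathsf S_{0,1}$. Its derivative in a direction $w$ satisfies
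\[
\mathsf S^{-1}\partial_w\mathsf S=\sum_{j\ge1}\int_0^1\Ad(\mathsf S_{s,1}^{-1})e_j\ud w^j_s .
\]
The range of this map is $\mathcal V(\beta)=\operatorname{span}\{\Ad(\mathsf S_{s,1}^{-1})e_j\}\subset\mathfrak i$.

The usual accessibility argument gives a path with $\mathcal V=\mathfrak i$. Among piecewise linear paths of any duration, take $\beta_*$ with $\dim\mathcal V$ maximal. Append a piecewise linear path with signature $\sigma$. The new space contains $\Ad(\sigma^{-1})\mathcal V(\beta_*)$, so it equals that space. It also contains $e_j$, and hence $\Ad(\sigma)e_j\in\mathcal V(\beta_*)$. Differentiating in the durations of the appended pieces, with arbitrary slopes, gives $\mathcal V(\beta_*)=\mathfrak i$. Brownian rescaling makes the duration one.

Choose $E$ on which the map is onto at $\beta_*$. It remains onto, with a bounded right inverse, on a bounded rough path neighborhood $\mathcal N$ of $\beta_*$. Let $D$ be a small ball centered at the $E$-component of $\beta_*$, and put $\mathcal B=\{\beta^\perp:\beta^\perp+2D\subset\mathcal N\}$. Then $\mathcal A$ contains a neighborhood of $\beta_*$. It has positive measure by the support theorem \cite[Ch.~13]{FV}. On $\mathcal N$ we obtain bounded directions $w_P(\beta)\in E$, smooth in $w$, with
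\begin{equation}\label{sig}
\partial_{w_P}\mathsf S=\mathsf SP=P+(\text{terms of weight greater than }|P|).
\end{equation}

In rescaled time the state solves $\mathrm dY=\eps^2V_0\ud s+\eps\sum_jV_j\circ\mathrm d\beta^j$, and \eqref{robust} becomes $\partial_sq=\eps^2\mathcal L_{\eps\beta_s}q$. Its propagators are bounded on each $C^k$, uniformly in $\eps\in[0,1]$. By Duhamel's formula, $q$ is smooth in $(\eps,w,p)$, with each differentiation costing at most two spatial derivatives. Hence $Y$ is smooth in $(\eps,w,p,x)$ up to $\eps=0$, with uniform bounds. This proves (i).

The Taylor series of $Y$ in $\eps$ is the Chen--Fliess series $\sum_{\mathbf i}\eps^{|\mathbf i|}\mathsf S^{\mathbf i}(V_{\mathbf i}\,\mathrm{id})(p,x,I)$, summed over words. For smooth $\beta$ this follows by iterating the fundamental theorem of calculus, and in general it follows by continuity. By joint smoothness, the expansion may be differentiated in $w$. So \eqref{sig} gives
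\[
\partial_{w_P}Y=\eps^{|P|}\big(V_P(p,x,I)+O(\eps)\big).
\]
Write $(0,\eta)=\sum_P\eta_PV_P(p,x,I)$ with bounded linear coefficients $\eta_P$, and set $R\eta=\sum_P\eps^{-|P|}\eta_Pw_P$.
\end{proof}

\subsection{Excursions}
Call $[s,s+T]$ \emph{quiet} if $|Z_t-Z_s|\le\zeta$ on it. Choose $T$ large, and then $\zeta\le\frac14$ small, so that at the end of any quiet interval
\begin{equation}\label{quiet}
\pi_{s+T}\in\mathcal U,\qquad C_*\|\pi_{s+T}-\pi'_{s+T}\|_{C^{k_1}}\le\tfrac14\|\pi_0-\pi_0'\|_{C^{k_0}}\quad\text{if }\pi_0,\pi_0'\in\cK .
\end{equation}
This is possible by Lemma~\ref{l:filter}. For the first property, compare with the filter restarted from $\pi_*$ at time $s$. That filter stays at $\pi_*$ if $Z$ is constant, and by \eqref{robust} it is continuous in $Z$ for the uniform norm.

Cut time into blocks, each made of a waiting phase of length $T$ and a steering phase of length $\eps^2$. A block is \emph{successful} if its waiting phase is quiet and its rescaled steering path lies in $\mathcal A$. This depends only on $Z$. Since $h$ is bounded, Girsanov's theorem bounds the conditional probability of success from below, independently of $\eps$ and of the past.

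An \emph{excursion} lasts until the end of the next successful block. Its duration has a uniform geometric tail, and for small $\eps$ it ends with $\pi\in\cK$. The states $z_n=(\pi,x)$ at the ends of excursions form a Markov chain on the compact set $\cK\times\T$. Let $J_n$ be the normalized Jacobian over the excursion from $z_n$ to $z_{n+1}$.

Drive two systems by the same path during an excursion, starting at distance
\[
r=\|p-p'\|_{C^{k_0}}+|x-x'|.
\]
At the start of each phase, let $\rho$ be the sum of three terms: the distance between the particles; $|J'J^{-1}-I|$, for the Jacobians accumulated in this excursion; and the distance between the filters. The last is measured in $C^{k_1}$ after a quiet waiting phase, and in $L^1$ otherwise.

Multiply the bounds of Lemma~\ref{l:flow} over the excursion, and use Lemma~\ref{l:filter}, \eqref{quiet}, the geometric tail and the Cauchy--Schwarz inequality. We obtain a function $L\ge1$ of the path such that
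\begin{equation}\label{L}
\sum_{\text{phases}}\rho\le Lr,\qquad \E^p(\log L)^2\le C\quad\text{uniformly in $p\in\cK$ and $\eps$}.
\end{equation}
We also let $L$ bound the first two derivatives of the flow and of its inverse throughout the excursion. Its value on the $n$-th excursion is denoted by $L^{(n)}$.

\begin{lemma}\label{l:couple}
Let $\mu_z$ be the law of the entire sequence $(J_n)_{n\ge0}$ when $z_0=z$. If $\eps$ is small enough, then $z\mapsto\mu_z$ is continuous in total variation, and $J_0$ has a density with respect to Haar measure.
\end{lemma}
\begin{proof}
Condition on all observations in the first excursion except the component $w$ of its last steering phase. Then $w$ has a density, and $w\mapsto y$ is a submersion by \eqref{response}. This proves the second claim.

For the first claim we couple two systems so that their Jacobians agree over every excursion. In waiting phases, and in steering phases that follow a non-quiet waiting phase, we try to use the same observations. A maximal coupling fails with conditional probability at most $\rho$.

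Consider a steering phase after a quiet waiting phase. Fix $\beta^\perp\in\mathcal B$, and let $(\pi(w),y(w))$ and $(\pi'(w),y'(w))$ be the two final states. In $y'$, multiply the Jacobian on the right by the accumulated discrepancy $J'J^{-1}$. By Lemma~\ref{l:steer}(i), $\|y-y'\|_{C^1(2D)}\le C\rho$. If $\rho\le\rho_\eps$, then \eqref{response} and the implicit function theorem give $\eta(w)$ on $D$ with
\[
y'(\Psi(w))=y(w),\qquad\Psi(w)=w+R(w)\eta(w),\qquad|\eta|\le C\rho,\qquad\|\Psi-\mathrm{id}\|_{C^1(D)}\le C_\eps\rho .
\]
Here $C$ does not depend on $\eps$. If the first system sees $\beta\in\mathcal A$, propose $\beta^\perp+\Psi(w)$ to the second. Otherwise propose $\beta$.

The Gaussian density and the likelihood are bounded and Lipschitz in $w\in2D$. The volume of $D\,\triangle\,\Psi(D)$ is at most $C_\eps\rho$. By a change of variables, $\Psi$ therefore changes the restriction of the observation law to $\mathcal A$ by at most $C_\eps\rho$ in total variation. So we can couple the two correct observation laws such that, outside conditional probability $C_\eps\rho$, the proposal is used and both systems agree on whether the block is successful.

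If it is successful, the two positions and the two excursion Jacobians coincide exactly. By \eqref{quiet} and \eqref{response}, the new distance is
\[
r^+\le\|\pi'(\Psi w)-\pi(\Psi w)\|_{C^{k_0}}+\|\pi(\Psi w)-\pi(w)\|_{C^{k_0}}\le\tfrac14r+C\eps\rho+C_\eps\rho^2\le(\tfrac14+C'\eps L)\,r,
\]
after decreasing $\rho_\eps$. By \eqref{L} we can fix $\eps$ such that $\E^p\log(\frac14+C'\eps L)\le-1$ for all $p\in\cK$. The martingale strong law then shows that
\[
\Theta=\sum_nL^{(n)}\prod_{j<n}\big(\tfrac14+C'\eps L^{(j)}\big)<\infty\quad\text{almost surely}.
\]
This variable depends only on the observations of the first system. Before any failure, the sum of $\rho$ over all phases is at most $r\Theta$, where $r$ is the initial distance.

Fix $\vartheta\le\rho_\eps$, and abandon the coupling as soon as that sum exceeds $\vartheta$. Adding the conditional failure probabilities gives
\[
\PP(J_n\ne J_n'\text{ for some }n)\le C_\eps\vartheta+\PP^p(r\Theta>\vartheta).
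\]
Let $r\to0$, and then $\vartheta\to0$.
\end{proof}

\subsection{Positivity of the growth rate}
From now on $\eps$ is fixed as in Lemma~\ref{l:couple}.

\begin{proposition}\label{p:expand}
Let $A_n=J_n$ for all $n$, or $A_n=J_n^{-\top}$ for all $n$. There is $n_1$ such that $\E^z\log|A_{n_1-1}\cdots A_0\xi|\ge1$ for all $z\in\cK\times\T$ and all unit vectors $\xi$.
\end{proposition}
\begin{proof}
Put $\xi_{n+1}=A_n\xi_n/|A_n\xi_n|$. The chain $(z_n,\xi_n)$ is Feller on a compact space, because the flow is pathwise continuous in $z$ and $\PP^p$ is continuous in total variation. By \eqref{L}, the function $\E^z\log|A_0\xi|$ is continuous as well.

Suppose that the claim fails. The Krylov--Bogolyubov argument then gives a stationary law, which may be taken ergodic, with $\E\log|A_0\xi_0|\le0$. Extend this stationary chain, together with the $A_n$, to $n\in\mathbb Z$.

Take a dense sequence $(z^i)$ and put $\mu_*=\sum_{i\ge1}2^{-i}\mu_{z^i}$. By Lemma~\ref{l:couple}, $\mu_z\ll\mu_*$ for every $z$. By the Markov property, given the past up to $(z_0,\xi_0)$, the law of $(J_0,(J_n)_{n\ge1})$ is absolutely continuous with respect to $\mathrm{Haar}\otimes\mu_*$. Fubini's theorem now gives:
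\begin{quote}
$(*)$ Almost surely, $A_0$ avoids any Haar-null set that is determined measurably by the past and by $(A_n)_{n\ge1}$.
\end{quote}
Let $\lambda_1\ge0$ be the top Lyapunov exponent of $(A_n)$.

Suppose $\lambda_1>0$. The vectors with nonpositive growth rate under $A_n\cdots A_1$ form a proper subspace determined by $(A_n)_{n\ge1}$. By the ergodic theorem it contains $A_0\xi_0$. This contradicts $(*)$.

Suppose $\lambda_1=0$, so that all exponents vanish. By compactness, there are probability measures $\nu_n$ on projective space, given by shifts of one measurable function of $(A_j)_{j\in\mathbb Z}$, with $A_n\nu_n=\nu_{n+1}$. Ledrappier's theorem \cite{Led}, \cite[Thm.~7.2]{Viana} states that, when the extremal exponents coincide, the measures $\nu_n^+=\E[\nu_n\mid A_n,A_{n+1},\dots]$ also satisfy $A_n\nu_n^+=\nu^+_{n+1}$. Consequently
\[
\nu_0^+=A_{-1}\cdots A_{-n}\nu^+_{-n}=\E[\nu_0\mid A_{-n},A_{-n+1},\dots]\longrightarrow\nu_0 .
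\]
So $\nu_1$ is a function of $(A_n)_{n\ge1}$. The same argument for the sequence $(A_{-n-1}^{-1})$ shows that $\nu_0$ is a function of $(A_n)_{n<0}$.

The set $\{A:A\nu_0=\nu_1\}$ is empty or a coset of the stabilizer of $\nu_0$. For $d\ge2$, the group $\SL$ preserves no probability measure on projective space. The stabilizer is thus a proper closed subgroup of a connected group, and it is Haar-null. This again contradicts $(*)$.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{a:mix}
For $p\in\cK$ and a nonzero $f\in L^2(p)$ with $p(f)=0$, define
\[
\Phi(u)=\big\langle(1+e^{-2u}H_p)^{-1}f,f\big\rangle_{L^2(p)},\qquad Q(p,f)=\int_{u_0}^\infty se^{-s(u-u_0)}\Phi(u)\ud u .
\]
The function $\Phi$ increases from $0$ to $\|f\|^2$. It measures the part of $f$ at frequencies below $e^u$.

\begin{proposition}\label{p:lyap}
Let $b,\Lambda>0$ and $0<\alpha\le\min\{\frac14,(b/(64\Lambda))^2\}$. There are $u_0,s,c>0$, depending only on these numbers and on $\cK$, with the following property. Let $\psi$ be a random diffeomorphism of $\T$ and put $A=(\nabla\psi)^{-\top}$. Let $e^\ell$ bound $|\nabla\psi|$, $|(\nabla\psi)^{-1}|$ and $|\nabla^2\psi|$. Suppose that
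\[
\E\ell^2\le\Lambda^2,\qquad\PP(|A(x)\xi|<e^b)\le\alpha\quad\text{for all $x$ and all unit $\xi$}.
\]
Then, for all $(p,f)$ as above, $Q=Q(p,f)$ and $Q^+=Q(\psi_\#p,f\circ\psi^{-1})$ satisfy
\[
\E\log(Q^+/Q)\le-c,\qquad|\log(Q^+/Q)|\le s\ell .
\]
\end{proposition}
\begin{proof}
Put $\delta=e^{-u}$. For a positive definite matrix field $M$, let $R_M=(1+\delta^2\nabla^*M\nabla)^{-1}$ on $L^2(p)$. A change of variables shows that the function $\Phi^+$ of the transported pair is $\langle R_{A^\top A}f,f\rangle$. Since inversion reverses the order of positive operators,
\begin{equation}\label{crude}
\Phi(u-\ell)\le\Phi^+(u)\le\Phi(u+\ell).
\end{equation}
Let $\kappa=\Lambda/\sqrt\alpha$ and $G=\{\ell\le\kappa\}$, so that $\PP(G^c)\le\alpha$. In Steps 1--3 we find $u_0$ such that, for all $u\ge u_0$,
\begin{equation}\label{flux}
\E\big[1_G(\Phi^+(u)-\Phi(u))\big]\le\tfrac14\big(\Phi(u-b)-\Phi(u)\big)+\alpha\big(\Phi(u+\kappa)-\Phi(u)\big).
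\end{equation}

\emph{Step 1: reduction to forms in a gradient.} Let $v=\delta\nabla R_If$, $\widehat M=M-I$ and $T_M=\delta^2\nabla R_M\nabla^*$. The resolvent identity, applied twice, gives
\[
\langle(R_M-R_I)f,f\rangle=\mathsf q_M(v):=-\langle\widehat Mv,v\rangle+\langle T_M\widehat Mv,\widehat Mv\rangle .
\]
So \eqref{flux} says that
\[
\mathsf q(v):=\tfrac14\mathsf q_{e^{2b}I}(v)+\alpha\,\mathsf q_{e^{-2\kappa}I}(v)-\E[1_G\,\mathsf q_{A^\top A}(v)]\ge0 .
\]
The fields $M$ that occur here are uniformly elliptic and uniformly Lipschitz, and the operators $T_M$ are uniformly bounded. All errors below are measured against $\|v\|^2$. This is what makes the argument valid at low frequencies too.

\emph{Step 2: freezing the coefficients.} Take smooth functions $\chi_i$ with $\sum\chi_i^2=1$, supported in balls of radius $\varrho$ with centers $x_i$. For the $\delta$-scaled Sobolev norms, the commutator of $\delta^2\nabla^*M\nabla$ with $\chi_i$ is $O_\varrho(\delta)$ from $H^1$ to $H^{-1}$. Hence $\|[T_M,\chi_i]\|=O_\varrho(\delta)$, and
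\[
\mathsf q_M(v)=\sum_i\mathsf q_M(\chi_iv)+O_\varrho(\delta)\|v\|^2 .
\]
For $w$ supported in the $i$-th ball, use
\[
\langle T_Mw,w\rangle=\sup_y\int\big(2\delta w\cdot\nabla y-y^2-\delta^2M\nabla y\cdot\nabla y\big)\,p .
\]
Cutting $y$ off outside the doubled ball preserves the linear term. It increases the quadratic part by a factor of at most $1+O_\varrho(\delta)$. On the doubled ball, $M$ and $p$ vary by $O(\varrho)$. We may therefore replace them by their values at $x_i$. This yields
\[
\mathsf q_M(\chi_iv)=p(x_i)\big\langle\Gamma_{M(x_i)}(-\mathrm i\delta\nabla)\chi_iv,\chi_iv\big\rangle_{L^2(\mathrm dx)}+\big(O(\varrho)+O_\varrho(\delta)\big)\|\chi_iv\|^2,
\]
with the Fourier multiplier
\[
\Gamma_M(\xi)=-\widehat M+\frac{\widehat M\xi\xi^\top\widehat M}{1+M\xi\cdot\xi}.
\]

\emph{Step 3: positivity.} Let $\mathbf e$ be a unit vector parallel to $\xi$, or any unit vector if $\xi=0$. Then
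\[
\Gamma_M(\xi)\mathbf e\cdot\mathbf e=\gamma(M\mathbf e\cdot\mathbf e),\qquad\gamma(r)=\frac{(1-r)(1+|\xi|^2)}{1+r|\xi|^2}.
\]
The function $\gamma$ is decreasing, with $\gamma(1)=0$. On $G$ we have $|A\mathbf e|\ge e^{-\kappa}$, and $\PP(G,\,|A\mathbf e|\ge e^b)\ge\frac12$. Thus
\[
\E[1_G\gamma(|A\mathbf e|^2)]\le\tfrac12\gamma(e^{2b})+\alpha\gamma(e^{-2\kappa}).
\]
The frozen symbol $\Gamma$ of $\mathsf q$ therefore satisfies $\Gamma\mathbf e\cdot\mathbf e\ge-\frac14\gamma(e^{2b})\ge c_0:=\frac14(1-e^{-2b})$.

Let $\tau(\xi)=(|\xi|^2I-\xi\xi^\top)/(1+|\xi|^2)$. For a large constant $C$ we have $\Gamma+C\tau\ge\frac12c_0I$ for all $\xi$. Near $\xi=0$ this holds because $\Gamma(0)\ge c_0I$ and $\Gamma$ is uniformly Lipschitz. Elsewhere $\tau$ is uniformly positive on $\xi^\perp$ and $\Gamma$ is bounded, so it follows by completing the square.

Since $v$ is a gradient, $\tau(-\mathrm i\delta\nabla)v=0$. Since $\tau$ is Lipschitz, it follows that $\|\tau(-\mathrm i\delta\nabla)\chi_iv\|=O_\varrho(\delta)\|v\|$. Altogether,
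\[
\mathsf q(v)\ge\big(\tfrac12c_0-O(\varrho)-O_\varrho(\delta)\big)\|v\|^2 .
\]
Choosing $\varrho$ small, and then $u_0$ large, proves \eqref{flux}.

\emph{Step 4: summing over scales.} Let $\omega(u)=e^{-s(u-u_0)_+}$ and $Q_{\rm hi}=\int_{u_0}^\infty\omega\,\Phi'$, so that $Q=\Phi(u_0)+Q_{\rm hi}$. The operators $H_p$, $p\in\cK$, have a uniform spectral gap. This gives $\Phi(u_0+1)-\Phi(u_0)\ge c'\Phi(u_0)$ for some $c'>0$. Hence $Q_{\rm hi}\ge c_1Q$, with $c_1>0$ independent of $s\le1$.

Replacing $\Phi$ by $\Phi(\cdot+y)$ turns $Q$ into $Q[y]=\int_\R\omega(u-y)\Phi'(u)\ud u$. For $y\ge0$,
\[
Q[y]-Q\le(e^{sy}-1)Q_{\rm hi},\qquad Q[-y]-Q\le-(1-e^{-sy})Q_{\rm hi},\qquad e^{-sy}Q\le Q[\pm y]\le e^{sy}Q .
\]
With \eqref{crude}, this gives $|\log(Q^+/Q)|\le s\ell$.

Let $s\le\min(1,1/b,1/\kappa)$. Use \eqref{flux} on $G$, and \eqref{crude} on $\{\kappa<\ell\le1/s\}$. Since $\alpha\kappa=\Lambda^2/\kappa=\Lambda\sqrt\alpha\le b/64$,
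\[
\E\big[1_{\{\ell\le1/s\}}(Q^+-Q)\big]\le s\Big(-\frac b8+2\alpha\kappa+\frac{2\Lambda^2}\kappa\Big)Q_{\rm hi}\le-\frac{sb}{16}Q_{\rm hi}.
\]
Use $\log x\le x-1$ on $\{\ell\le1/s\}$, and $\E[s\ell;\,\ell>1/s]\le s^2\Lambda^2$ on the complement. We get
\[
\E\log(Q^+/Q)\le-c_1sb/16+s^2\Lambda^2,
\]
which is negative for small $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
First let $\tilde\pi_0=\pi_0$. After one excursion the filter is in $\cK$, and the flow up to that time is a diffeomorphism. So we may assume $\pi_0\in\cK$. Almost surely, the end $t_n$ of the $n$-th excursion satisfies $\limsup t_n/n\le C$, and $\log L^{(n)}=o(n)$ by \eqref{L}. It thus suffices to prove exponential estimates along every $k$-th excursion, for some fixed $k$.

Over any number of complete excursions, $\det\nabla\varphi$ is a ratio of values of two densities in $\cK$. It is therefore bounded above and below. Part (i) now follows from Proposition~\ref{p:expand} with $A_n=J_n$ and the martingale strong law.

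For (ii), take $A_n=J_n^{-\top}$ and let $\psi$ be the flow over $nn_1$ excursions. Up to a bounded term, $\log|(\nabla\psi)^{-\top}\xi|$ is a sum of $n$ increments with conditional means at least one and bounded conditional second moments. By Chebyshev's inequality and \eqref{L}, Proposition~\ref{p:lyap} applies with $b=n/3$, $\Lambda=Cn$ and $\alpha=C/n$, once $n$ is large.

The function $f_t=\bar\pi_t/\tilde\pi_t-1$ equals $f_0\circ\varphi_t^{-1}$, and we may assume $f_0\ne0$. Apply Proposition~\ref{p:lyap} conditionally to successive groups of $nn_1$ excursions. By the martingale strong law, $Q(\tilde\pi_t,f_t)$ decays along these times at least at a deterministic exponential rate. Peyre's inequality \cite{Peyre} states that $\W(p,(1+f)p)^2\le4\langle H_p^{-1}f,f\rangle$. By the spectral gap, the right side is at most $C\Phi(u_0)\le CQ$. Hence $\W(\bar\pi_t,\tilde\pi_t)$ decays exponentially.

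For a general true prior, $\PP^{\pi_0}\ll\PP^{\tilde\pi_0}$ on the whole time axis, so these almost sure statements persist. Each unit interval has $\operatorname{osc}Z\le1$ with conditional probability bounded below. By Lemma~\ref{l:filter}, $\Delta(\pi_t,\tilde\pi_t)$ therefore decays at least at a deterministic exponential rate. So does $\W(\pi_t,\tilde\pi_t)\le C\|\pi_t-\tilde\pi_t\|_{L^1}^{1/2}$. This proves (ii).

For (iii), approximate $\bar\pi_0$ in $L^1$ by bounded densities, and note that the flow preserves $L^1$ distances.
\end{proof}

\section{Proof of Proposition~\ref{p:gen}}
The principal eigenvalue is simple, so $\pi_*$ and every bracket depend continuously on $(a,h)$. By compactness, Assumption II involves only finitely many brackets. This proves openness. For density we use only the drift and the first observation. The density $p=\pi_*$ is held fixed until Step 5.

\emph{Step 1: a generic observation function.} Write $u=u_{h_1}$, $K=\nabla u$ and $S=\nabla^2u$. We may perturb $u$ freely. This changes $h$ to a nearby $h'$, and adding the small field $K[\frac12(|h'|^2-|h|^2)](p)$ to $a$ restores $F_0(p)=0$.

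Call $x$ \emph{exceptional} if $K(x)=0$, or $\nabla h_1(x)=0$, or $S(x)$ is a scalar matrix. Each condition has codimension at least $d$ in the jets of $u$. By Thom's jet transversality theorem we may assume the following.
\begin{itemize}
\item There are finitely many exceptional points, and exactly one of the three conditions holds at each.
\item Where $\nabla h_1=0$, the matrix $\nabla^2h_1$ is not scalar.
\item Where $S$ is scalar, the cubic form $\nabla^3u[\xi,\xi,\xi]$ is not divisible by $|\xi|^2$.
\item $S$ has simple spectrum at some non-exceptional point $x_*$.
\end{itemize}
We will repeatedly use that $|\xi|^2$ is an irreducible real polynomial for $d\ge2$.

\emph{Step 2: a family of vertical brackets.} The flow of $V_1$ moves a density $p$ along $p_\theta\propto e^{\theta h_1}p$. Since $\mathcal L^*$ has order two, $g^{p_\theta}=g_0+\theta g_1+\theta^2g_2$. Along this curve, $V_0=V[g_0]+\theta V[g_1]+\theta^2V[g_2]$. With $\ad=[V_1,\cdot\,]$, Leibniz's rule gives, at $\theta=0$,
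\[
\ad^kV_0=\ad^kV[g_0]+k\ad^{k-1}V[g_1]+k(k-1)\ad^{k-2}V[g_2].
\]
This holds at any density, so \eqref{curv} shows that $\ad^kV_0$ is vertical for $k\ge3$. Let $\Omega_k\in\mathfrak h$ be its value at $\pi_*$.

Write $\ad^{k+1}V[g]=(0,P_kg)$. Then
\[
P_0g=-2\Pi_pS\nabla H_p^{-1}(g-p(g)),\qquad P_{k+1}=\partial_\theta P_k+(K\cdot\nabla)P_k-SP_k .
\]
So $P_k$ is a classical pseudodifferential operator of order $k-1$. Its principal symbol is
\begin{equation}\label{symbol}
-2\mathrm i\,(\mathrm iK\cdot\xi)^k|\xi|^{-2}\,\Pi_\xi S\xi,\qquad\Pi_\xi=I-\xi\xi^\top/|\xi|^2 .
\end{equation}

Add to $a$ a field $\mathsf b$ with $\dv(p\,\mathsf b)=0$. This preserves $\pi_*,u,g_0$ and $g_2$, and it subtracts $\mathsf b\cdot\nabla h_1$ from $g_1$. Hence $\Omega_{k+2}$ changes by $-(k+2)P_k(\mathsf b\cdot\nabla h_1)$. We test with $\mathsf b=p^{-1}B\nabla f$, where $B$ is a constant antisymmetric matrix. Then $\mathsf b\cdot\nabla h_1=\omega\cdot\nabla f$, with $\omega=p^{-1}B^\top\nabla h_1$. Taking $f=e^{\mathrm i\xi\cdot x}$ with large $\xi\in\mathbb Z^d$ recovers the terms of a symbol at a given point.

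\emph{Step 3: non-exceptional points.} Let $x$ be non-exceptional, and choose $B$ with $\omega(x)\ne0$. For every $n$, the affine map $\mathsf b\mapsto(\Omega_{k+2}(x))_{1\le k\le n}$ is onto $(\R^d)^n$. Otherwise there is a nontrivial relation $\sum_k\alpha_k\cdot P_k(\omega\cdot\nabla f)(x)=0$ for all $f$. By \eqref{symbol}, its last nonzero coefficient $\alpha$ satisfies
\[
|\xi|^2\,\alpha\cdot S\xi=(\alpha\cdot\xi)(S\xi\cdot\xi).
\]
This is impossible, because $S$ is not scalar.

At $x_*$, the map $\mathsf b\mapsto(\Omega_{k+2},\nabla\Omega_{k+2}^\circ)(x_*)$, with $k$ ranging over any finite set of odd numbers, is also onto. Indeed, let $(\alpha,\mathsf G)\in\R^d\times\sll$ be the last nonzero coefficient of a relation. If $\mathsf G=0$, the previous argument applies, since the earlier terms have lower order. Otherwise the leading term gives
\[
|\xi|^2\,\mathsf G\xi\cdot S\xi=(\mathsf G\xi\cdot\xi)(S\xi\cdot\xi).
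\]
So $|\xi|^2$ divides $\mathsf G\xi\cdot\xi$. Being traceless, $\mathsf G$ is then antisymmetric. The identity now says that $\mathsf G$ commutes with $S$. Since $S(x_*)$ has simple spectrum, $\mathsf G=0$, a contradiction.

\emph{Step 4: exceptional points.} At an exceptional point $x$, the affine map $\mathsf b\mapsto\Omega_3(x)$ is not constant. To see this, we show that the order-zero term $\sigma(\xi)$ of the symbol of $P_1(\omega\cdot\nabla)$ at $x$ is nonzero for some $B$. We use the composition formula $\sigma_1\sigma_2-\mathrm i\,\partial_\xi\sigma_1\cdot\partial_x\sigma_2+\cdots$.

If $K(x)=0$, choose $B$ with $\omega(x)\neq0$. Then
\[
\sigma=2(\omega\cdot\xi)|\xi|^{-2}\big(\Pi_\xi(\partial_\theta S)\xi-S\Pi_\xi S\xi\big),\qquad \xi\cdot\sigma=-2(\omega\cdot\xi)|\xi|^{-2}|\Pi_\xi S\xi|^2\not\equiv0 .
\]

If $\nabla h_1(x)=0$, then $\omega(x)=0$. In this case $\sigma$ is the $\xi$-derivative of \eqref{symbol}, with $k=1$, in the direction $p^{-1}\nabla^2h_1B\xi$. Thus $|\xi|^6\sigma$ is a polynomial, and
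\[
|\xi|^6\sigma\equiv8p^{-1}(K\cdot\xi)(S\xi\cdot\xi)(\xi\cdot\nabla^2h_1B\xi)\,\xi\pmod{|\xi|^2}.
\]
Choose $B$ that does not commute with $\nabla^2h_1(x)$. The last quadratic factor is then nonzero and traceless, so no factor is divisible by $|\xi|^2$.

If $S(x)=s_0I$, choose $B$ with $\omega(x)\neq0$. Since $\Pi_p\nabla=0$, we may replace $S$ by $S-s_0I$ in $P_0$. The term $SP_0$ contributes nothing to $\sigma$, and $\partial_\theta P_0$ contributes a fraction with denominator $|\xi|^4$. The remaining contribution is $2(\omega\cdot\xi)|\xi|^{-2}\sum_l\partial_{\xi_l}\big((K\cdot\xi)\Pi_\xi\big)(\partial_lS)\xi$. Hence
\[
|\xi|^6\sigma\equiv4(K\cdot\xi)(\omega\cdot\xi)\,\nabla^3u[\xi,\xi,\xi]\,\xi\not\equiv0\pmod{|\xi|^2}.
\]

\emph{Step 5: conclusion.} Make three arbitrarily small perturbations $\mathsf b$, each small enough to preserve what the earlier ones achieved.
\begin{enumerate}
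\item[(1)] By Step 4, make $\Omega_3$ nonzero at all exceptional points. Surround these points by disjoint closed balls, on each of which some component of $\Omega_3$ does not vanish.
\item[(2)] Make $\Omega_3,\dots,\Omega_{2d+2}$ span $\R^d$ at every point outside the open balls. This is possible because, by Step 3 and compactness, $(\mathsf b,x)\mapsto(\Omega_3,\dots,\Omega_{2d+2})(x)$ is a submersion there, for $\mathsf b$ in a suitable finite-dimensional space. Rank-deficient $d\times2d$ matrices have codimension $d+1$, so almost every $\mathsf b$ avoids them.
\item[(3)] By Step 3, make the spanning condition of Assumption II hold at $x_*$.
\end{enumerate}
These three properties are open in $(a,h)$. They therefore survive when $(a,h)$ is replaced by nearby trigonometric polynomials. Then $\pi_*$ and all fields in $\mathfrak h$ are real analytic, by elliptic regularity.

By (1), every orbit of $\mathfrak h$ leaves the balls. By (2), every orbit is then open. Since $\T$ is connected, there is only one orbit. Lift $\mathfrak h$ to $\T\times\SL$ as in Appendix~\ref{a:exp}. Nagano's theorem \cite{Nagano} states that the dimension spanned by a Lie algebra of analytic vector fields is constant along its orbits. By right invariance in $\SL$, this dimension depends only on $x$, so it is constant. By (3) it is full. This is Assumption II. \qed

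\end{document}
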